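# The Symbolic Cost of Trace Inclusion in Multi-Valued Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Droste and Lei verify linear-time properties of multi-valued systems by trace inclusion, with one classical check for each join-irreducible truth value. We determine how much of this repetition can be avoided by algorithms that access the transition relation only through multi-valued image computations. We consider finite De Morgan algebras, total systems, and properties given by a fixed monotone $\omega$-regular schema. Let $h$ be the size of a longest chain of join-irreducible elements, and let $c$, at least a suitable constant, bound the number of images used by the Emerson–Lei check on each cut. There are three cases. If violations are always witnessed at a single position, $c$ images suffice for every algebra. If they are witnessed in a bounded window but not always at a single position, $c+O(h)$ images suffice and $\Omega(h)$ are necessary. For every other schema, including persistence and dual persistence, the worst-case number is $\Theta(hc)$. The lower bounds are unconditional and hold for every algebra and for randomized algorithms. They use $O(2^hc)$ states in general and $O(hc)$ states for dual persistence. For dual persistence we also show that replacing the material implication by the residual one can cost a factor $\Omega(h)$.

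## 1. Introduction

Model checking decides whether every behavior of a finite system meets a temporal specification. Large systems are usually treated symbolically: the checker manipulates sets of states and repeatedly computes their images under the transition relation. When a model is incomplete or combines conflicting sources, its transitions and propositions are naturally given values in a lattice, and the checker has to deal with many truth values.

Two approaches to this problem are established. The first reduces it to classical problems, one for each join-irreducible truth value; see [1, 8, 9]. The second computes directly with multi-valued sets of states, as the symbolic checker of Chechik, Devereux, Easterbrook and Gurfinkel does [4]. Meets, joins and existential images commute with cuts, so a fixpoint built from them treats all truth values at once. The same is true of the emptiness computation for lattice automata [10].

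Li, Droste and Lei [11] argued that a system should satisfy a linear-time property $P$ when $Traces(TS)\subseteq P$. Accordingly, they measure the degree of satisfaction with the residual implication in place of the material implication $\neg a\vee b$. Their algorithms for invariance, persistence and dual persistence follow the first approach and call a classical checker up to $|JI(l)|$ times, where $JI(l)$ is the set of join-irreducible elements of the algebra $l$.

Our purpose is to find out whether a direct symbolic algorithm can remove this factor. Raising the truth value deletes transitions of a cut, but it also creates states that falsify a proposition. Violations are therefore not monotone in the truth value. We show that this is a real obstacle, and we identify the monotone $\omega$-regular schemas for which it matters. Write $h$ for the size of a longest chain in $JI(l)$ and $c$ for a bound on the classical cost of a cut. For total systems and $c$ above a constant, the worst-case numbers of images are as follows.

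| Violations are witnessed | Examples | Images |
|---|---|---|
| at one position | invariance | at most $c$ |
| in a bounded window, not always at one position | $\square(p\vee\bigcirc q)$ | $\Omega(h)$, at most $c+O(h)$ |
| in no bounded window | persistence, dual persistence, $\square p\vee\square q$ | $\Theta(hc)$ |

For a linear order we have $h=|JI(l)|$. There the reduction of [11] for persistence and dual persistence is optimal in this model, up to a constant factor.

The closest earlier lower bounds are those of Chatterjee, Dvořák, Henzinger and Loitzenbauer [3] for two-valued symbolic algorithms. We adopt their model, and each single block of our construction adapts their Reduction 3.1 or 3.9, in which an image reveals only a constant number of hidden edges. Their bounds do not give a factor $h$, because one multi-valued image may advance the work on every cut. For invariants and for Boolean algebras it does exactly that. What is new here is an arrangement of blocks in which different truth values hide one another without creating violations, together with the classification of schemas. The same authors [2] gave conditional time bounds for disjunctions of classical objectives on explicit graphs. We know of no earlier lower bound on the number of multi-valued images in terms of the algebra.

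Section 2 fixes the notation and the model of computation. Section 3 introduces schemas and states the main theorem. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives a small example for dual persistence and compares the two implications. Two proofs are deferred to the appendices.

## 2. Multi-valued systems and images: some preliminaries

Throughout, $l$ is a finite De Morgan algebra with $0\ne1$. It is distributive, and its residual implication is determined by $x\le a\to b$ iff $x\wedge a\le b$. Every element is the join of the elements of $JI(l)$ below it. If $m\in JI(l)$ and $m\le a\vee b$, then $m\le a$ or $m\le b$.

For $m\in JI(l)$ let $m^-=\bigvee\{a\mid a<m\}$. Then $m^-<m$, and

$$m\not\le a\quad\text{implies}\quad m\wedge a\le m^-.\tag{1}$$

We write $h$ for the number of elements of a longest chain in $JI(l)$. For a Boolean algebra $h=1$. For a linear order with $k+1$ elements, and for every power of it, $h=k$. The *$m$-cut* of $X:S\to l$ is $X_m=\{s\mid m\le X(s)\}$.

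**Definition 1.** A *multi-valued transition system* $TS$ consists of a finite set $S$, functions $\eta:S\times S\to l$ and $I:S\to l$, and a labeling $L:S\to2^{AP}$. Its trace function is

$$Traces(TS)(\sigma)=\bigvee\Big\{I(s_0)\wedge\bigwedge_{i\ge0}\eta(s_i,s_{i+1})\ \Big|\ L(s_0)L(s_1)\cdots=\sigma\Big\}.$$

The system is *total* if $\bigvee_{s'}\eta(s,s')=1$ for all $s$.

We omit the actions of [11], since joining $\eta$ over them does not change the trace function. The classical system $TS_m$ has transitions $\eta_m$ and initial states $I_m$. Totality means that no $TS_m$ with $m\in JI(l)$ has a terminal state.

Following [11], for $P:(2^{AP})^\omega\to l$ we write $TS\models P$ if $Traces(TS)\subseteq P$, and we put

$$lMC(TS,P)=\bigwedge_\sigma\big(Traces(TS)(\sigma)\to P(\sigma)\big).$$

Thus $TS\models P$ iff $lMC(TS,P)=1$.

**Definition 2.** An *image* of $X:S\to l$ is any of the four functions

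$$Post(X)(s')=\bigvee_s X(s)\wedge\eta(s,s'),\qquad Pre(X)(s)=\bigvee_{s'}\eta(s,s')\wedge X(s'),$$

$$\widetilde{Post}(X)(s')=\bigwedge_s\big(\eta(s,s')\to X(s)\big),\qquad \widetilde{Pre}(X)(s)=\bigwedge_{s'}\big(\eta(s,s')\to X(s')\big).$$

A *symbolic algorithm* is given $l$, $S$, $I$, $L$ and the property. It accesses $\eta$ only by requesting images of functions of its choice, adaptively. All other computation is free.

The operator $\widetilde{Pre}$ is the box of Fitting's many-valued modal logic [7]. The material box $\neg Pre(\neg X)$ is also available at the cost of one image. For $m\in JI(l)$, the $m$-cuts of $Post(X)$ and $Pre(X)$ are the classical images of $X_m$ in $TS_m$.

## 3. Linear-time schemas and their symbolic cost

Let $\Gamma=2^{\{1,\dots,r\}}$, and let $\top$ denote its largest letter. Words over $\Gamma$ are ordered by inclusion at each position.

**Definition 3.** A *schema* is a nonempty $\omega$-regular set $W\subseteq\Gamma^\omega$ that is upward closed. For multi-valued proposition formulae $\varphi=(\varphi_1,\dots,\varphi_r)$ it defines the property

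$$W[\varphi](A_0A_1\cdots)=\bigvee_{\beta\in W}\ \bigwedge_{i\ge0}\ \bigwedge_{k\in\beta_i}\varphi_k(A_i).$$

Every satisfiable negation-free LTL formula gives a schema. The formulae $\square p$, $\lozenge\square p$ and $\square\lozenge p$ give the properties $inv(\varphi)$, $pers(\varphi)$ and $dpers(\varphi)$ of [11].

We abbreviate $\varphi_k(L(s))$ to $\varphi_k(s)$. Any function $f:S\to l$ arises in this way: take $AP=S$, $L(s)=\{s\}$ and the formula $\bigvee_s(f(s)\wedge s)$.

For $m\in JI(l)$, the *cut $m$* is $TS_m$ with each state $s$ labeled by $\{k\mid m\le\varphi_k(s)\}$. It is *correct* if all its traces belong to $W$.

**Proposition 1.** *$TS\models W[\varphi]$ iff all cuts are correct. Moreover, $m\in JI(l)$ lies below $lMC(TS,W[\varphi])$ iff all cuts $m'\le m$ are correct.*

**Proof:** Let $\sigma=A_0A_1\cdots$. We have $m\le Traces(TS)(\sigma)$ iff $\sigma$ is a trace of $TS_m$. By upward closure, $m\le W[\varphi](\sigma)$ iff the word with letters $\{k\mid m\le\varphi_k(A_i)\}$ is in $W$. This proves the first statement. For the second, test the inequality $m\wedge Traces(TS)(\sigma)\le W[\varphi](\sigma)$ on the join-irreducible elements below $m$. □

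For $\alpha\in\Gamma^\omega$ and $J\subseteq\mathbb N$, let $\alpha|J$ agree with $\alpha$ on $J$ and equal $\top$ elsewhere.

**Definition 4.** A schema $W$ is a *safety schema* if $\alpha\in W$ whenever $\alpha|J\in W$ for all finite $J$. For $K\ge1$, it is *$K$-local* if $\alpha\in W$ whenever $\alpha|J\in W$ for all intervals $J$ of $K$ positions. It is *local* if it is $K$-local for some $K$.

**Example 2.** Every local schema is a safety schema. The schema $\square p$ is 1-local, and $\square(p\vee\bigcirc q)$ is 2-local but not 1-local. The schema $\square p\vee\square q$ is a safety schema that is not local. None of $\lozenge p$, $\lozenge\square p$ and $\square\lozenge p$ is a safety schema.

We next specify the classical check against which algorithms are measured. Fix any Büchi automaton $\mathcal N=(Q,\Gamma,\delta,Q_0,F)$ for $\Gamma^\omega\setminus W$. Its product with a cut has an edge $(s,q)\to(s',q')$ when $s\to s'$ is a transition and $q'\in\delta(q,\text{label of }s)$. The initial vertices are $I_m\times Q_0$, and $(s,q)$ is accepting if $q\in F$. The Emerson–Lei procedure [5] has two phases.

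1. Compute the set $R$ of reachable vertices by forward iteration.
2. Put $Z_0=R$. By backward iteration in $R$, compute the set $Z_{i+1}$ of vertices having a nonempty path to an accepting vertex of $Z_i$. Stop when $Z_{i+1}=Z_i$.

The cut is correct iff the final set is empty. Each image in the product is obtained from $|Q|$ classical images in $TS_m$. The *cost* of the cut is the total number of these classical images.

**Definition 5.** $\mathrm{Img}(l,c)$ is the least number of images with which a randomized symbolic algorithm decides $TS\models W[\varphi]$, with error at most $1/3$, on all total instances over $l$ whose cuts each have cost at most $c$.

Checking the cuts one at a time, as in [11], gives $\mathrm{Img}(l,c)\le|JI(l)|\cdot c$.

**Theorem 3.** *Fix a schema $W$ and an automaton $\mathcal N$ as above. There is a constant $c_0$ such that the following hold for every finite algebra $l$ and every $c\ge c_0$.*

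1. *If $W$ is 1-local, then $\mathrm{Img}(l,c)\le c$.*
2. *If $W$ is local but not 1-local, then $h/72\le\mathrm{Img}(l,c)\le c+O(h)$.*
3. *If $W$ is not local, then $\Omega(hc)\le\mathrm{Img}(l,c)\le2hc$.*

*All constants depend only on $W$ and $\mathcal N$. The upper bounds are achieved by deterministic algorithms that also compute $lMC$. The lower bounds use systems with $O(2^hc)$ states. On systems with $O(hc)$ states they hold with $\sqrt h$ in place of $h$.*

## 4. The verification of schemas

Our algorithms decide the correctness of every cut. By Proposition 1, this determines $lMC$ without further images.

**Proposition 4.** *With $h$ images one can compute a classical $Pre$ (or a classical $Post$) in every cut, for independently chosen sets $Y^m\subseteq S$, $m\in JI(l)$. Consequently $\mathrm{Img}(l,c)\le2hc$ for every schema.*

**Proof:** By Mirsky's theorem [12], $JI(l)$ is a union of $h$ antichains. For one such antichain $E$, put $X(s)=\bigvee\{m\in E\mid s\in Y^m\}$. Then $X_m=Y^m$ for each $m\in E$, so one image of $X$ serves all of $E$.

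Now run the first phase of the classical procedure in all cuts in parallel, and then the second phase. Each phase takes at most $hc$ images. □

For local schemas, the long computation can be shared by all cuts.

---

**Algorithm 1** (Multi-valued model checking of a $K$-local schema)

*Input:* a total system and formulae $\varphi$, with all cuts of cost at most $c$.

*Output:* the set of incorrect cuts.

1. Compute $X^i=Post^i(I)$ for $0\le i\le c$.
2. For every $y\in\Gamma^K$ and $m\in JI(l)$, compute the set $Y^{m,y}$ of states at which the cut $m$ has a path of $K$ states labeled $y$.
3. Return those $m$ for which $(X^i)_m\cap Y^{m,y}\ne\emptyset$ for some $i\le c$ and some $y$ with $\top^iy\top^\omega\notin W$.

---

**Theorem 5.** *Algorithm 1 is correct and uses at most $c+(K-1)|\Gamma|^Kh$ images.*

**Proof:** Each $Y^{m,y}$ needs $K-1$ classical predecessor computations, so the bound follows from Proposition 4.

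Suppose that $m$ is returned. The finite path found in step 3 extends to an infinite one by totality. Its trace lies below $\top^iy\top^\omega$, so it is not in $W$.

Conversely, suppose that the cut $m$ is incorrect. By locality, some initial path has a label $w$ with $w\top^\omega\notin W$. An accepting run of $\mathcal N$ on this word gives a vertex $(s,q)\in R$ such that $\top^\omega$ is accepted from $q$. The first phase of the classical procedure finds $(s,q)$ within $c$ steps. Hence $(s,q)$ is reached by reading a word $w'$ of length at most $c$, and $w'\top^\omega\notin W$.

By locality again, the restriction of $w'\top^\omega$ to some interval $[i,i+K)$ is not in $W$. Since $\top^\omega\in W$, we have $i<|w'|$. Extend the path to $s$ to an infinite path. Its trace is below $w'\top^\omega$, so its restriction to $[i,i+K)$ is not in $W$ either. Thus $m$ is returned. □

This proves all upper bounds of Theorem 3.

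## 5. Lower bounds for the verification of schemas

The hard systems consist of blocks, each of which can cause a violation at just one truth value. Links between blocks will ensure that an image gives information about few of them.

### 5.1. Violating words

The blocks are built from the following words.

**Proposition 6.** *Let $W$ be a schema.*

*(a) If $W$ is not a safety schema, there are nonempty words $u,z$ such that $uz^\omega\notin W$ and $(uz^\omega)|J\in W$ for every finite $J$.*

*(b) If $W$ is a safety schema and is not local, there are nonempty words $u,z,v$ such that, for all $n\ge0$,*

$$uz^nv\top^\omega\notin W,\qquad uz^n\top^\omega\in W,\qquad\top^{|u|}z^nv\top^\omega\in W.\tag{2}$$

*In this case also $uz^\omega\in W$.*

*(c) If $W$ is a safety schema and is not 1-local, there are nonempty words $u,v$ satisfying (2) for $n=0$.*

The proof is in Appendix A.

### 5.2. Layouts

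**Definition 6.** A *layout* is a finite linearly ordered set of *blocks*. Each block $B$ has a *level* $\lambda(B)\in\{1,\dots,h\}$ and a positive weight. Each pair $B<B'$ has a number $\mu(B,B')\in\{1,\dots,h\}$. We require:

- (L1) $\mu(B,B')\le\min(\lambda(B),\lambda(B'))$, with strict inequality if $\lambda(B)=\lambda(B')$.
- (L2) $\mu(B,B'')\ge\min(\mu(B,B'),\mu(B',B''))$ for $B<B'<B''$.

A set $T$ of blocks is *independent* if $\mu(B,B')\ne\lambda(B')$ for all $B<B'$ in $T$, or if $\mu(B,B')\ne\lambda(B)$ for all $B<B'$ in $T$. The *ratio* of the layout is its total weight divided by the largest weight of an independent set.

**Proposition 7.** *There is a layout with $2^h-1$ blocks and ratio at least $h/2$. There is also one with $h$ blocks and ratio at least $\sqrt h/2$.*

**Proof:** For the first layout, take the nodes of the complete binary tree with $h$ levels, the root having level 1. Order them so that each node comes after its left subtree and before its right subtree. Let $\mu(B,B')$ be the level of the lowest common ancestor of $B$ and $B'$. This is the least level occurring in the interval $[B,B']$, so (L1) and (L2) hold. A block of level $j$ gets weight $2^{1-j}$, and the total weight is $h$.

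An independent set that contains $B$ misses one of the two subtrees below $B$. Let $f(j)$ be the largest weight of an independent set inside a subtree whose root has level $j$, and put $f(h+1)=0$. Then

$$f(j)\le\max\{\,2f(j+1),\ 2^{1-j}+f(j+1)\,\}.$$

Downward induction gives $f(j)\le2^{2-j}$. In particular $f(1)\le2$.

For the second layout, take one block of weight 1 for each level, and put $\mu(B,B')=\min(\lambda(B),\lambda(B'))$. The independent sets are the monotone subsequences of levels. We order the levels as in the extremal example for the Erdős–Szekeres theorem [6]: split $1,\dots,h$ into at most $g=\lceil\sqrt h\rceil$ intervals of size at most $g$, and reverse each interval. Monotone subsequences then have length at most $g$, and $h/g\ge\sqrt h/2$. □

### 5.3. The systems

Fix a chain $m_1<\dots<m_h$ in $JI(l)$, a layout, and words from Proposition 6. Fix an integer $t\ge1$, with $t=1$ in case (c). Put $a_B=m_{\lambda(B)}$.

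Each block $B$ has $t$ *slots* $(B,1),\dots,(B,t)$, and all slots are ordered lexicographically. A slot $x$ of $B$ has the value $a_x=a_B$, two states $in_x$ and $out_x$, and a hidden bit $b_x$. The transitions from exits to entries are called *links*. Their values are

$$\eta(out_x,in_y)=\begin{cases}
m_{\mu(B,B')}&\text{if }x\text{ is in }B,\ y\text{ is in }B'\text{ and }B<B',\\
a_B&\text{if }x<y\text{ are both in }B,\\
a_x&\text{if }x=y\text{ and }b_x=1,\\
a_x^-&\text{if }x=y\text{ and }b_x=0,\\
0&\text{if }x>y.
\end{cases}$$

For a word $w$, a *$w$-segment* of $B$ is a path of $|w|$ states whose transitions have value $a_B$. At its $i$-th state, $\varphi_k$ has value $1$ if $k$ belongs to the $i$-th letter of $w$, and value $a_B^-$ otherwise. The first state of a $u$-segment of $B$ has initial value $a_B$.

Blocks are unions of pairwise disjoint segments, as follows.

- **Case (a).** Each slot $x$ has a $z$-segment with first state $in_x$ and last state $out_x$. It also has a $u$-segment whose last state has a transition of value $a_x$ to $in_x$.
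- **Cases (b) and (c).** The block $B$ has a $u$-segment ending at $out_{(B,t)}$ and a $v$-segment starting at $in_{(B,1)}$. For $1<i\le t$ it has a $z$-segment from $in_{(B,i)}$ to $out_{(B,i-1)}$.

Finally we add a *sink*, at which all $\varphi_k$ equal $1$. Every state, including the sink, has a transition of value $1$ to it. All other values of $\eta$ and $I$ are $0$.

The resulting system $TS^b$ is total and has $O(t)$ states per block. Only $\eta$ depends on the bits $b$.

Consider a cut $m\in JI(l)$, which need not belong to the chosen chain. Call $B$ *present* if $m\le a_B$, and *critical* if $m=a_B$. We use two facts.

**(F1)** Only present blocks and the sink are reachable. If $B$ is present but not critical, then $m\le a_B^-$, so all its states are labeled $\top$. If $B$ is critical, each $w$-segment is labeled $w$, and the link from a slot $x$ to itself is in the cut iff $b_x=1$.

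**(F2)** A path visits blocks in increasing order. If it visits $B$ and later $B'>B$, then $m\le m_{\mu(B,B')}$ by (L2), so all links from $B$ to $B'$ are in the cut. By (L1), $B$ and $B'$ are not both critical.

**Proposition 8.** *In case (a), $TS^b\not\models W[\varphi]$ iff some bit is $1$. In cases (b) and (c), $TS^b\not\models W[\varphi]$ iff all bits of some block are $1$.*

**Proof:** *Case (a).* If $b_x=1$, the cut $a_x$ has the trace $uz^\omega$. If all bits are $0$, a path visits each critical segment at most once. Its trace is then a restriction of $uz^\omega$ to a finite set, so it belongs to $W$.

*Cases (b) and (c).* If all bits of $B$ are $1$, the cut $a_B$ has the trace $uz^{t-1}v\top^\omega\notin W$.

Conversely, consider an initial path in any cut. If it enters no critical $v$-segment, its trace lies above some $uz^n\top^\omega$ or above $uz^\omega$. If it enters a $v$-segment and its $u$-segment is not critical, its trace lies above some $\top^{|u|}z^nv\top^\omega$. In case (c) only $n=0$ occurs, and $uz^\omega$ does not occur. All these traces are in $W$.

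A violating path therefore has a critical $u$-segment and a critical $v$-segment. By (F2), it leads from $out_{(B,t)}$ to $in_{(B,1)}$ inside one critical block $B$. From $out_{(B,i)}$, a link to a larger slot of $B$ leads to an exit of index at least $i$. The only other link inside $B$ goes to $in_{(B,i)}$. It requires $b_{(B,i)}=1$ and leads to the exit of index $i-1$, or to the $v$-segment if $i=1$. Hence all $t$ bits of $B$ are $1$. □

Each cut is cheap to check, however large the layout is.

**Proposition 9.** *There is a constant $\kappa$, depending only on $\mathcal N$ and the chosen words, such that every cut of every $TS^b$ has cost at most $\kappa t$.*

The proof is in Appendix B.

### 5.4. The information in one image

**Proposition 10.** *For every image request there is a set $T$ of slots, not depending on $b$, such that the answer is determined by the bits $b_x$ with $x\in T$. The set $T$ has at most one slot in each block, and these blocks form an independent set.*

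**Proof:** We first treat $Post(X)$. Let $e_x$ be its value at $in_x$ when all bits are $0$. The bit $b_x$ affects only this value, and $b_x=1$ changes it to $e_x\vee(X(out_x)\wedge a_x)$. So we may take

$$T=\{x\mid X(out_x)\wedge a_x\not\le e_x\}.$$

For $x\in T$ we have $a_x\not\le e_x$. We also have $a_x\le X(out_x)$, since otherwise (1) gives $X(out_x)\wedge a_x\le X(out_x)\wedge a_x^-\le e_x$.

We claim that

$$\text{no distinct }x,y\in T\text{ satisfy }\ \eta(out_x,in_y)=a_y\le a_x.\tag{3}$$

Indeed, such a pair would give $e_y\ge X(out_x)\wedge\eta(out_x,in_y)=a_y$, although $y\in T$.

Next consider $\widetilde{Pre}(X)$. Now let $e_x$ be its value at $out_x$ when all bits are $0$. Setting $b_x=1$ changes this value to $e_x\wedge(a_x\to X(in_x))$ and changes nothing else. Take

$$T=\{x\mid e_x\wedge a_x\not\le X(in_x)\}.$$

For $x\in T$ we have $a_x\not\le X(in_x)$. We also have $a_x\le e_x$, since otherwise (1) gives $e_x\wedge a_x\le e_x\wedge a_x^-\le X(in_x)$. A pair as in (3) would give

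$$a_y\le e_x\wedge\eta(out_x,in_y)\le X(in_y),$$

although $y\in T$. So (3) holds again.

Two slots $x<y$ of one block satisfy $\eta(out_x,in_y)=a_y=a_x$. Hence (3) allows at most one slot per block. By (L1), it also gives $\mu(B,B')\ne\lambda(B')$ for all blocks $B<B'$ that meet $T$.

For $Pre$ and $\widetilde{Post}$, reverse all transitions in these two arguments. We obtain that no distinct $x,y\in T$ satisfy $\eta(out_x,in_y)=a_x\le a_y$. This gives at most one slot per block, and $\mu(B,B')\ne\lambda(B)$. □

**Theorem 11.** *Let the layout have ratio $\rho$. A randomized symbolic algorithm that decides $TS^b\models W[\varphi]$ for all $b$, with error at most $1/3$, needs at least $\rho t/36$ images.*

**Proof:** Suppose that it uses at most $N$ images. We answer each request by reading the bits in the set $T$ of Proposition 10, and we charge each bit the weight of its block. The total charge is at most $Nw^*$, where $w^*$ is the largest weight of an independent set.

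Choose a slot $x_B$ in each block, uniformly and independently. In case (a), let $b$ be identically $0$. In cases (b) and (c), let $b$ be $0$ at the chosen slots and $1$ elsewhere. By Proposition 8, $TS^b$ satisfies the property, and it ceases to do so if any one bit $b_{x_B}$ is changed to $1$. With the same random choices, the runs on the original and the changed input agree unless that bit is read. Hence, for each $B$, the run on $b$ reads $b_{x_B}$ with probability at least $1/3$.

Until it reads this bit, the run agrees with the run in which the bits of $B$ are all $0$ in case (a), or all $1$ in the other cases. The latter run is independent of $x_B$. So $x_B$ is among the first $\lfloor t/6\rfloor$ distinct slots read in $B$ with probability at most $1/6$.

It follows that, with probability at least $1/6$, more than $t/6$ slots of $B$ are read. The expected number of slots read in $B$ is therefore at least $t/36$. Summing with weights, $Nw^*$ is at least $t/36$ times the total weight. □

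**Proof of Theorem 3:** Only the lower bounds remain. Take $c_0=\kappa$.

If $W$ is local but not 1-local, use Proposition 6(c) and $t=1$. If $W$ is not local, use Proposition 6(a) or (b) and $t=\lfloor c/\kappa\rfloor\ge c/(2\kappa)$. By Proposition 9, all cuts have cost at most $c$.

Now apply Theorem 11 to the layouts of Proposition 7. The first gives $ht/72$ images on $O(2^ht)$ states. The second gives $\sqrt h\,t/72$ images on $O(ht)$ states. □

## 6. An illustrative example: dual persistence

The tree layout has exponentially many blocks, although its states are described by $h+\log_2c+O(1)$ bits. For dual persistence one block per level is enough. The same example separates the degree $lMC$ from the *material degree* $\bigwedge_\sigma(\neg Traces(TS)(\sigma)\vee P(\sigma))$.

Let $\mathcal N$ be the two-state automaton that guesses a position from which $p$ is always false.

**Proposition 12.** *For every $l$ and $t\ge1$ there are a formula $\varphi$ and a family of total systems with $n=ht+1$ states, with all cuts of cost $O(t)$, for which the following hold.*

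1. *Deciding $TS\models dpers(\varphi)$ needs $n-1$ images deterministically, and at least $(n-1)/3$ images with error at most $1/3$.*
2. *The material degree of $dpers(\varphi)$ can be computed with $O(t)$ images.*

**Proof:** Take one block of $t$ slots for each level, and let each slot be a single state $x=in_x=out_x$. Put $I(x)=a_x$ and $\varphi(x)=a_x^-$. Keep the sink and the links inside blocks from Section 5.3. Join slots $x,y$ of different blocks in both directions with value $a_x\wedge a_y$.

In any cut, the reachable states that falsify $\varphi$ are those of the critical block, if there is one. They contain a cycle iff one of their bits is $1$. So the property holds iff $b$ is identically $0$.

In a cut, all finite distances are at most 2. In the reachable product they are at most 3, and a path has at most $t+1$ distinct accepting vertices. The estimate (4) of Appendix B gives cost $O(t)$.

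(1) Any two distinct slots can be named $x,y$ so that $\eta(x,y)=a_y\le a_x$. They can also be named so that $\eta(x,y)=a_x\le a_y$. By (3) and its reversed form, each image depends on at most one bit. On the zero input, a deterministic algorithm must read all $n-1$ bits. A randomized one must read each of them with probability at least $1/3$.

(2) Since $\neg dpers(\varphi)=pers(\neg\varphi)$, the material degree is $\neg\bigvee_s(I(s)\wedge Y(s))$. Here $X$ is the greatest fixpoint of $X=\neg\varphi\wedge Pre(X)$, and $Y$ is the least fixpoint of $Y=X\vee Pre(Y)$. This identity and both iterations can be examined cut by cut.

Each cut of $\neg\varphi$ is a union of blocks, and those that are not present disappear in the first step. If at least two blocks remain, all their states lie on cycles. If one remains, the iteration ends after $O(t)$ steps. The iteration for $Y$ takes $O(1)$ steps, because distances are at most 2. □

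Note that $n$ images of singletons reveal all of $\eta$. On this family, therefore, checking trace inclusion is essentially as expensive as reading the system row by row. For $t=1$ it needs $h$ images deterministically, while the material degree needs a constant number.

## 7. Conclusions

We have classified the monotone $\omega$-regular schemas by the number of multi-valued images needed to check trace inclusion in total systems. The factor $|JI(l)|$ in the reduction of Li, Droste and Lei can always be replaced by $2h$. It disappears exactly for the 1-local schemas, and it becomes an additive term for the other local schemas. For all remaining schemas, a factor of order $h$ is necessary over every finite algebra.

The results count images, as in [3]. They do not concern the size of decision diagrams or algorithms that manipulate $\eta$ directly. We leave open the exact cost of persistence when the number of states is polynomial in $h$ and $c$. By Theorem 3, it lies between $\Omega(\sqrt h\,c)$ and $2hc$.

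## Appendix A. The proof of Proposition 6

(a) The set of all $\alpha$ such that $\alpha|J\in W$ for every finite $J$ is the topological closure of $W$, because $W$ is upward closed. It is $\omega$-regular and properly contains $W$. The difference is a nonempty $\omega$-regular set, so it contains a word $uz^\omega$ with $u$ and $z$ nonempty.

For (b) and (c), suppose that $W$ is a safety schema that is not $K$-local. Choose $\alpha\notin W$ whose restrictions to all intervals of $K$ positions are in $W$. By safety, there is a minimal finite interval $J$ with $\alpha|J\notin W$, and $|J|>K$.

Write $\alpha|J=fwg\top^\omega$, where $f$ ends at the first position of $J$ and $g$ is the letter at its last position. Then $|w|\ge K-1$. By minimality,

$$fwg\top^\omega\notin W,\qquad fw\top^\omega\in W,\qquad\top^{|f|}wg\top^\omega\in W.$$

(c) Take $K=1$, $u=f$ and $v=wg$. The condition $u\top^\omega\in W$ follows by upward closure.

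(b) The set $W$ has finitely many left quotients, say $d$. Take $K=d^2+1$. Two of the prefixes $w'$ of $w$ give the same pair of quotients of $W$ by $fw'$ and by $\top^{|f|}w'$. So $w=w_1zw_2$ with $z$ nonempty, and the three displayed statements remain true when $w$ is replaced by $w_1z^nw_2$, for any $n\ge0$.

Put $u=fw_1$ and $v=w_2g$. Upward closure now gives (2). Every restriction of $uz^\omega$ to a finite set lies above some $uz^n\top^\omega$, so $uz^\omega\in W$ by safety. □

## Appendix B. The proof of Proposition 9

Consider the reachable part $R$ of the product of a cut with $\mathcal N$. Let $D$ be its largest finite distance. Let $A$ be the largest number of accepting vertices lying on no cycle that one path can visit.

Each forward or backward iteration takes at most $D+2$ product images. A vertex that cannot reach an accepting cycle does not belong to $Z_{A+1}$, so the second phase has at most $A+2$ rounds. Hence

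$$\text{cost}=O\big((D+1)(A+1)\big).\tag{4}$$

Over the sink there are at most $|Q|$ product vertices. A path has at most $|u|$ vertices in $u$-segments and at most $|v|$ in $v$-segments. These contribute $O(1)$ to both $D$ and $A$.

*Case (a).* Slots never decrease along a path. Suppose that a path takes a link out of $out_x$ and later takes a link into $in_y$. Then the link from $x$ to $y$ is in the cut. For different blocks this is (F2). For $x<y$ in one block it holds because the block is present. For $x=y$ it is the link already taken.

Consequently, a shortest product path cannot contain two links that end in the same automaton state, since the first could be redirected to the target of the second. It has at most $|Q|$ links, so $D=O(1)$.

By (F2), a path meets at most one critical block, which has $O(t)$ product vertices. Apart from the sink, the rest of the path consists of at most two stretches labeled entirely by $\top$.

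Suppose that an accepting automaton state occurs twice in one such stretch. Then $\top^\omega$ is accepted from that state. Since the stretch is reachable, $\mathcal N$ accepts $w\top^\omega$ for the label $w$ of some finite initial path. This word is a restriction of $uz^\omega$ to a finite set, so it is in $W$, a contradiction. Thus each stretch has at most $|Q|$ accepting vertices, and $A=O(t)$.

*Cases (b) and (c).* By (F2), the same redirection applies to links that change the block. A shortest product path therefore meets at most $|Q|+1$ blocks, and $D=O(t)$.

Suppose that a path in $R$ visits two vertices at the same offset in $z$-segments, with the same accepting automaton state. Let $w$ label an initial path to the first vertex, and let $w'$ label the part between the two. Then $\mathcal N$ accepts $w(w')^\omega$. This word lies above $uz^\omega\in W$, a contradiction. So a path has at most $|z||Q|$ accepting vertices in $z$-segments; in case (c) there are no such segments. Hence $A=O(1)$.

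In all cases, (4) gives cost $O(t)$. □

## References

[1] G. Bruns, P. Godefroid, Model checking with multi-valued logics, ICALP 2004.

[2] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer, Model and objective separation with conditional lower bounds: disjunction is harder than conjunction, LICS 2016; arXiv:1602.02670.

[3] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer, Lower bounds for symbolic computation on graphs: strongly connected components, liveness, safety, and diameter, SODA 2018; arXiv:1711.09148.

[4] M. Chechik, B. Devereux, S. Easterbrook, A. Gurfinkel, Multi-valued symbolic model-checking, ACM Transactions on Software Engineering and Methodology 12 (2003).

[5] E. A. Emerson, C.-L. Lei, Efficient model checking in fragments of the propositional mu-calculus, LICS 1986.

[6] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935).

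[7] M. Fitting, Many-valued modal logics, Fundamenta Informaticae 15 (1991), and Many-valued modal logics II, Fundamenta Informaticae 17 (1992).

[8] A. Gurfinkel, M. Chechik, Multi-valued model checking via classical model checking, CONCUR 2003.

[9] B. Konikowska, W. Penczek, Reducing model checking from multi-valued CTL\* to CTL\*, CONCUR 2002.

[10] O. Kupferman, Y. Lustig, Lattice automata, VMCAI 2007.

[11] Y. Li, M. Droste, L. Lei, Model checking of linear-time properties in multi-valued systems, arXiv:1212.2154.

[12] L. Mirsky, A dual of Dilworth's decomposition theorem, American Mathematical Monthly 78 (1971).
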